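\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE \bf A Short Proof of the Robust Error Bound\\ for Vector-Valued Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic error bounds allow a model learned from noisy data to be used in robust control. Wang and Jones recently established such a bound for kernel ridge regression with outputs in a Hilbert space, by adding the query point to the data and inverting the enlarged Gram operator. In this paper, we derive the same bound from one substitution: the minimum-norm inequality for the original inputs is applied to the ground truth minus a kernel section. The proof needs no block inversion and no formula for the power function in terms of projections, and it treats all query points alike. The same lines give a companion bound for Gram operators that are not invertible. Two examples are worked out exactly, and in the first the bound is attained.
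\end{abstract}

\section{Introduction}
Kernel methods are a standard tool for identifying dynamical systems \cite{pillonetto}, and their use in control depends on knowing how far the learned model can be from the true one \cite{scampicchio}. For scalar outputs and bounded noise, Maddalena, Scharnhorst and Jones \cite{maddalena} answered this question for kernel ridge regression (KRR) with a pointwise bound made of three computable terms. Wang and Jones \cite[Theorem~1]{wang} extended it to outputs in a Hilbert space, such as state vectors and trajectories, using the operator-valued kernels of \cite{micchelli}.

Both proofs, however, pass through objects that do not occur in the statement. They append the query point $x$ to the inputs and invert the enlarged Gram operator by means of its Schur complement $P(x)$. This requires the inverse of $P(x)$, although the final bound involves only its norm. That inverse does not exist at the training inputs, and elsewhere it requires an assumption on the enlarged Gram operator.

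The noise-free estimate behind these results is a form of the hypercircle inequality of Golomb and Weinberger \cite{golomb}. The shortest earlier route to it that we know combines the power function bound \cite[Ch.~11]{wendland} with Pythagoras' theorem, as pointed out in \cite[Sec.~3.1]{maddalena}. Wittwar, Santin and Haasdonk \cite[Sec.~2]{wittwar} proved the power function bound for matrix-valued kernels by orthogonal projection. For noisy data, optimal bounds have been obtained by optimization and duality, both for scalar outputs \cite{scharnhorst} and for multiple outputs \cite{lahr}. Reed, Laurenti and Lahijanian \cite{reed} gave a scalar bound that involves only the regularized Gram matrix.

We prove the theorem of Wang and Jones by changing the function and leaving the inputs fixed. The statement of the theorem already relies on the fact that the kernel interpolant has minimum norm. We apply this fact to the ground truth minus a kernel section at $x$. The interpolation error and $P(x)$ then appear as the linear and quadratic coefficients of a nonnegative quadratic, and evaluating it at one point gives the estimate. The bound itself is due to \cite{wang}, and our contribution is the shorter derivation. It needs no normality assumption and inverts the Gram operator of the training inputs only.

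\section{Preliminaries and Problem Formulation}
\subsection{Notation}
Let $[m]:=\{1,\dots,m\}$. The input space $\cX$ is any set, and the output space $\cY$ is any real Hilbert space. Bold letters denote elements of the Hilbert direct sum $\cY^m$. We omit the subscript of an inner product or norm when the space is clear. For a bounded linear operator $T$, the adjoint is $T^*$ and the operator norm is $\|T\|$. If $T$ is self-adjoint and positive semidefinite, then $T^{\frac12}$ is its positive square root, so that $\ip{u}{Tu}=\|T^{\frac12}u\|^2$.

\subsection{Vector-Valued RKHS}
We work in the setting of \cite{micchelli,wang}.

\begin{definition}
A Hilbert space $\cH$ of maps $g:\cX\to\cY$ is a vector-valued reproducing kernel Hilbert space (RKHS) if $g\mapsto\ip{u}{g(x)}_{\cY}$ is continuous for each $x\in\cX$ and $u\in\cY$.
\end{definition}

The Riesz representation and closed graph theorems provide bounded linear operators $\Phi(x):\cY\to\cH$ with
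\begin{equation}\label{eq:rep}
\ip{\Phi(x)u}{g}_{\cH}=\ip{u}{g(x)}_{\cY}.
\end{equation}
We call $\Phi(x)u$ a kernel section. The kernel of $\cH$ is $K(x,t)=\Phi(x)^*\Phi(t)$.

For inputs $X=\{x_1,\dots,x_m\}$, put $\Phi_X\bm a:=\sum_{i=1}^m\Phi(x_i)a_i$. By \eqref{eq:rep}, the adjoint of $\Phi_X$ returns the samples of a function,
\[
\Phi_X^*g=\bm g:=(g(x_1),\dots,g(x_m)).
\]
The Gram operator $K_{XX}:=\Phi_X^*\Phi_X$ has blocks $K(x_i,x_j)$. We also write $K_{Xx}:=\Phi_X^*\Phi(x)$ and $K_{xX}:=K_{Xx}^*$. Thus the section $\Phi(x)u$ has samples $K_{Xx}u$, and $(\Phi_X\bm a)(x)=K_{xX}\bm a$.

\subsection{Problem Formulation}
An unknown map $f:\cX\to\cY$ is observed through $y_i=f(x_i)+\delta_i$ for $i\in[m]$, that is, $\bm y=\bm f+\bm\delta$. Two constants $\bar\delta$ and $\Gamma$ express what is known in advance.

\begin{assumption}\label{as:noise}
Each noise term satisfies $\|\delta_i\|_{\cY}\le\bar\delta$.
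\end{assumption}

\begin{assumption}\label{as:norm}
The ground truth satisfies $f\in\cH$ and $\|f\|_{\cH}\le\Gamma$.
\end{assumption}

For $\lambda>0$, the KRR model $s^*$ is the minimizer over $\cH$ of
\begin{equation}\label{eq:krr}
J(s):=\sum_{i=1}^m\|s(x_i)-y_i\|_{\cY}^2+\lambda\|s\|_{\cH}^2 .
\end{equation}
We want to bound $\|s^*(x)-f(x)\|_{\cY}$ in terms of the data, $\bar\delta$ and $\Gamma$.

\section{Vector-Valued KRR}
\subsection{Interpolation}
The bound of \cite{wang} contains $K_{XX}^{-1}$, so its statement requires the following condition.

\begin{assumption}\label{as:inv}
For the given training inputs $X$, the operator $K_{XX}$ has a bounded inverse.
\end{assumption}

Write $q(\bm v):=\ip{\bm v}{K_{XX}^{-1}\bm v}$. For $g\in\cH$, expanding a square gives
\[
\|g-\Phi_XK_{XX}^{-1}\bm g\|^2=\|g\|^2-2q(\bm g)+q(\bm g).
\]
This is the classical minimum-norm inequality
\begin{equation}\label{eq:min}
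\|g\|_{\cH}^2-q(\bm g)\ge0\qquad\text{for all }g\in\cH,
\end{equation}
with equality exactly when $g=\Phi_XK_{XX}^{-1}\bm g$. The function $\Phi_XK_{XX}^{-1}\bm v$ has samples $\bm v$. It is therefore the minimum-norm interpolant of $\bm v$, and its squared norm is $q(\bm v)$.

The noise-free error bound follows by substitution into \eqref{eq:min}. Fix any $x\in\cX$ and set
\begin{align*}
e&:=f(x)-K_{xX}K_{XX}^{-1}\bm f,\\
P(x)&:=K(x,x)-K_{xX}K_{XX}^{-1}K_{Xx}.
\end{align*}
For $g=\Phi(x)u$, inequality \eqref{eq:min} reads $\ip{u}{P(x)u}\ge0$, so $P^{\frac12}(x)$ is defined.

\begin{proposition}\label{prop}
Under Assumptions~\ref{as:norm} and~\ref{as:inv},
\[
\|e\|_{\cY}\le\|P^{\frac12}(x)\|\sqrt{\Gamma^2-q(\bm f)} .
\]
\end{proposition}

\begin{proof}
For $u\in\cY$, apply \eqref{eq:min} to $g=f-\Phi(x)u$:
\begin{align}
0&\le\|f-\Phi(x)u\|^2-q(\bm f-K_{Xx}u)\notag\\
&=\|f\|^2-2\ip{u}{f(x)}+\ip{u}{K(x,x)u}\notag\\
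&\quad-q(\bm f)+2\ip{u}{K_{xX}K_{XX}^{-1}\bm f}-q(K_{Xx}u)\notag\\
&\le\Gamma^2-q(\bm f)-2\ip{u}{e}+\ip{u}{P(x)u}.\label{eq:quad}
\end{align}
Take $u=e/p$ with $p>\|P^{\frac12}(x)\|^2$. The last two terms sum to at most $-\|e\|^2/p$, so $\|e\|^2\le p\,(\Gamma^2-q(\bm f))$. Now let $p$ decrease to $\|P^{\frac12}(x)\|^2$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
Proposition~\ref{prop} is the estimate of \cite[Proposition~2]{wang}, which is the main step in every proof of the theorem that we know. There it is obtained from \eqref{eq:min} on the enlarged set $X\cup\{x\}$, the inverse of a block operator, and the operator $P^{-\frac12}(x)$. None of these is used above, and the case $x\in X$ needs no separate treatment.

The projection proof \cite[Sec.~2]{wittwar}, \cite[Sec.~3.1]{maddalena} first identifies interpolation with an orthogonal projection $\Pi$. It then writes $\ip{u}{e}$ as the inner product of $(I-\Pi)\Phi(x)u$ and $(I-\Pi)f$, and identifies the squared norm of the first factor with $\ip{u}{P(x)u}$. It ends with Pythagoras' theorem and the Cauchy--Schwarz inequality. Our argument is related to these last two steps: \eqref{eq:min} is the inequality contained in Pythagoras' theorem, and testing a nonnegative quadratic is the usual way to prove Cauchy--Schwarz. The saving is that the three preceding steps are replaced by the expansion \eqref{eq:quad}, in which $e$ and $P(x)$ appear as they were defined. Only the sign of \eqref{eq:min} is used, and Theorem~\ref{thm:reg} applies the same lines to a smoother that is not a projection.
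\end{remark}

\subsection{Kernel Ridge Regression}
The minimizer of \eqref{eq:krr} is known \cite{micchelli} to be $s^*=\Phi_X\bm\alpha$ with $\bm\alpha=(K_{XX}+\lambda I)^{-1}\bm y$. To check this, note that the samples of this function equal $\bm y-\lambda\bm\alpha$, while $\ip{s^*}{h}=\ip{\bm\alpha}{\bm h}$ for $h\in\cH$. The terms of $J(s^*+h)$ that are linear in $h$ therefore cancel, leaving $J(s^*)+\|\bm h\|^2+\lambda\|h\|^2$. Hence
\begin{equation}\label{eq:sol}
s^*(x)=K_{xX}(K_{XX}+\lambda I)^{-1}\bm y .
\end{equation}

Let $\mathcal N:=\{\bm d\in\cY^m:\|d_i\|_{\cY}\le\bar\delta\text{ for all }i\in[m]\}$ be the set of admissible noise vectors.

\begin{theorem}[Wang and Jones \cite{wang}]\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:inv}, every $x\in\cX$ satisfies
\begin{align*}
\|s^*(x)&-f(x)\|_{\cY}\\
&\le\|P^{\frac12}(x)\|\sqrt{\Gamma^2+\Delta-\|\hat s\|_{\cH}^2}+\nabla\\
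&\quad+\big\|K_{xX}\big((K_{XX}+\lambda I)^{-1}-K_{XX}^{-1}\big)\bm y\big\|_{\cY},
\end{align*}
where $\hat s=\Phi_XK_{XX}^{-1}\bm y$ is the minimum-norm interpolant of $\bm y$, so that $\|\hat s\|_{\cH}^2=q(\bm y)$, and
\begin{align}
\Delta&:=\sup_{\bm d\in\mathcal N}\big(2\ip{\bm d}{K_{XX}^{-1}\bm y}-\ip{\bm d}{K_{XX}^{-1}\bm d}\big),\label{eq:Delta}\\
\nabla&:=\sup_{\bm d\in\mathcal N}\|K_{xX}K_{XX}^{-1}\bm d\|_{\cY}.\label{eq:nabla}
\end{align}
\end{theorem}

The three terms account for interpolation, noise and regularization, in that order. Both suprema are finite because $\mathcal N$ is bounded. The passage from Proposition~\ref{prop} to the theorem only unwinds these definitions, as in \cite{maddalena,wang}.

\begin{proof}
By \eqref{eq:sol} and $\bm y=\bm f+\bm\delta$,
\begin{align*}
s^*(x)-f(x)&=-e+K_{xX}K_{XX}^{-1}\bm\delta\\
&\quad+K_{xX}\big((K_{XX}+\lambda I)^{-1}-K_{XX}^{-1}\big)\bm y .
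\end{align*}
Since $\bm\delta\in\mathcal N$, the second term has norm at most $\nabla$, and
\[
q(\bm f)=q(\bm y)-2\ip{\bm\delta}{K_{XX}^{-1}\bm y}+q(\bm\delta)\ge q(\bm y)-\Delta .
\]
Proposition~\ref{prop} and the triangle inequality give the claim.
\end{proof}

\begin{remark}[Hypotheses]
In \cite{wang}, the kernel is also assumed to be bounded, each $\Phi(x)$ to be injective (normality), and the Gram operator to be invertible for every dataset. Assumptions~\ref{as:noise}--\ref{as:inv} follow from the hypotheses there, so Theorem~\ref{thm:main} contains \cite[Theorem~1]{wang} in full.
\end{remark}

The proof of the main result is now complete. As a by-product, the same argument gives a bound without Assumption~\ref{as:inv}. Its scalar case is \cite[Theorem~2]{reed}.

\begin{theorem}\label{thm:reg}
Let $W:=(K_{XX}+\lambda I)^{-1}$, and define $q_\lambda$, $P_\lambda(x)$, $\Delta_\lambda$ and $\nabla_\lambda$ by writing $W$ for $K_{XX}^{-1}$ in the definitions of $q$, $P(x)$, $\Delta$ and $\nabla$. Under Assumptions~\ref{as:noise} and~\ref{as:norm}, every $x\in\cX$ satisfies
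\[
\|s^*(x)-f(x)\|\le\|P_\lambda^{\frac12}(x)\|\sqrt{\Gamma^2+\Delta_\lambda-q_\lambda(\bm y)}+\nabla_\lambda .
\]
\end{theorem}

\begin{proof}
For $g\in\cH$ and $\bm a=W\bm g$,
\begin{align*}
0&\le\|g-\Phi_X\bm a\|^2+\lambda\|\bm a\|^2\\
&=\|g\|^2-2\ip{\bm a}{\bm g}+\ip{\bm a}{(K_{XX}+\lambda I)\bm a}\\
&=\|g\|^2-q_\lambda(\bm g),
\end{align*}
so \eqref{eq:min} holds for $q_\lambda$. Apart from \eqref{eq:min}, the two preceding proofs use only that $K_{XX}^{-1}$ is bounded and self-adjoint. They therefore remain valid with $W$ in its place, and the third term becomes zero.
\end{proof}

\section{Numerical Examples}
We illustrate the results with one finite-dimensional and one infinite-dimensional output space. All values are exact.

\subsection{Two-Dimensional Vector Output}
Let $\cX=[-1,1]$, $\cY=\mathbb R^2$, $w=(1,0)^\top$ and $x_\pm=\max(\pm x,0)$. Let $\cH$ consist of the maps
\[
g(x)=a+x_+b+c\,x_-w,\qquad a,b\in\mathbb R^2,\ c\in\mathbb R,
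\]
with $\|g\|_{\cH}^2=\|a\|^2+\|b\|^2+c^2$. Its kernel is
\[
K(x,t)=(1+x_+t_+)I+x_-t_-ww^\top .
\]
For $X=\{0,1\}$ and the query point $x=-1$, we find
\[
q(\bm v)=\|v_1\|^2+\|v_2-v_1\|^2,\qquad K_{xX}K_{XX}^{-1}\bm v=v_1,
\]
and $P(x)=ww^\top$. Thus $P(x)$ is singular although $x\notin X$, and the enlarged Gram matrix cannot be inverted.

Take $f(x)=(10+11x_++2x_-)w$, $\Gamma=\|f\|_{\cH}=15$, $\bar\delta=\lambda=1$ and $\bm y=(9w,22w)$. Then $\bm\alpha=(w,7w)$, so $s^*(-1)=8w$, whereas $f(-1)=12w$. The error has norm $4$.

To evaluate the bound, note that $\Delta=q(\bm y)-\inf_{\bm d\in\mathcal N}q(\bm y-\bm d)$ and $q(\bm y)=250$. The two entries of $\bm y-\bm d$ have first coordinates $r_1\in[8,10]$ and $r_2\in[21,23]$. Hence
\[
q(\bm y-\bm d)\ge r_1^2+(21-r_1)^2\ge221,
\]
with equality at $\bm d=(-w,w)$. So $\Delta=29$, and the first term equals $\sqrt{225+29-250}=2$. The second is $\nabla=1$, and the third is $\|8w-9w\|=1$. Theorem~\ref{thm:main} therefore holds with equality, with all three terms positive.

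\subsection{Function-Valued Output}
Let $\cY=L^2[0,1]$ and $K(x,t)=G(x,t)T$, where $G$ is a scalar Gaussian kernel with $G(x,x)=1$, and $T$ is a compact positive semidefinite operator of norm $\tau$. Then $K_{XX}$ is compact on an infinite-dimensional space, so Assumption~\ref{as:inv} fails for every nonempty $X$. Theorem~\ref{thm:reg} still applies.

For instance, if $m=1$ and $x=x_1$, then $K_{xX}W=T(T+\lambda I)^{-1}$ and $P_\lambda(x)=\lambda T(T+\lambda I)^{-1}$. Moreover $\Delta_\lambda\le q_\lambda(\bm y)$, because $q_\lambda(\bm y-\bm d)\ge0$ for all $\bm d$. We obtain
\[
\|s^*(x_1)-f(x_1)\|_{\cY}\le\Gamma\sqrt{\frac{\lambda\tau}{\tau+\lambda}}+\frac{\bar\delta\,\tau}{\tau+\lambda}.
\]

\section{Conclusion}
We derived the error bound of Wang and Jones from the minimum-norm inequality on the training inputs, applied to the ground truth minus one kernel section. Nothing that depends on the query point is inverted, so a singular $P(x)$ and an infinite-dimensional output space need no extra care. The argument uses no property of $K_{XX}^{-1}$ beyond boundedness, self-adjointness and that inequality. It therefore also covers the regularized inverse, and with it kernels whose values are compact operators. A natural next question is which operator with these properties gives the smallest bound for a given dataset.

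\end{document}
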